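# Random probabilities with prescribed marginals on $k$ cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on the probability measures over a Polish space is determined by its marginals on all finite partitions. We ask what the partitions with at most $k$ cells determine. They fix the law of a sample on a given pattern of ties if and only if the pattern does not contain the staircase $(k,k-1,\dots,1)$. This criterion is sharp at the Dirichlet process, which is therefore not characterized by any bounded number of cells. For inference on continuous distributions, however, three cells suffice: they decide posterior consistency, and every prior with Dirichlet marginals on three cells satisfies the Bernstein–von Mises theorem. Two cells do not suffice. We construct a prior that gives every Borel set the same beta-distributed mass as the Dirichlet process, and is inconsistent at every distribution dominated by the base measure.

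## 1. Introduction

Ferguson [5] defined the Dirichlet process by prescribing a Dirichlet distribution for each finite partition of the sample space. Orbanz [14] showed that on a Polish space every prior can be specified in this way: priors correspond to projective families of laws on simplices whose means form a countably additive measure. Such a family involves partitions of every size. When a prior is elicited or inspected, one usually looks only at the smallest ones, for instance at the law of the mass $X(A)$ of a single set.

This paper determines what is lost when the family is cut off at $k$ cells. The truncated index set is no longer directed, so projective limit theorems do not apply. It is still rich, since the cells are arbitrary Borel sets, and for diffuse random measures two cells are known to determine the law. In the presence of atoms, the answer has three parts.

1. **Samples.** The marginals on $k$ cells determine the law of fewer than $k(k+1)/2$ observations, and an explicitly described part of the law of any larger sample.
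2. **Three cells.** For data without ties, three cells determine the posterior mean and covariance. If the marginals are Dirichlet, they also determine the limiting shape of the posterior.
3. **Two cells.** Two cells determine the marginal likelihood of such data, but not whether the posterior converges to the truth.

The results are stated in Sec. 1.1, illustrated in Sec. 1.2 and compared with earlier work in Sec. 1.3. Sec. 2 collects standard facts. Sec. 3 identifies moments that $k$ cells determine, and Sec. 4 constructs priors that change the others. Sec. 5 treats posteriors.

### 1.1. Main results

Let $V$ be a Polish space and $\mathbf M(V)$ its set of Borel probability measures, with the topology of weak convergence. A *prior* is the law $P$ of a random element $X$ of $\mathbf M(V)$. We write $X(g)=\int g\,dX$. Two priors are *$k$-equivalent*, $P\sim_kP'$, if $(X(A_1),\dots,X(A_k))$ has the same law under both for every Borel partition $(A_1,\dots,A_k)$ of $V$. Empty cells are allowed, and $k\ge2$ throughout.

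The *sample law* $M_n^P=\mathbb E_P[X^{\otimes n}]$ is the distribution of $n$ conditionally independent draws from $X$. The *pattern* of $y\in V^n$ is the list $\lambda_1\ge\lambda_2\ge\cdots$ of multiplicities of its distinct entries, padded with zeros. Let $V^\lambda\subset V^n$ be the set of points with pattern $\lambda$. We call $y$ *tie-free* if its entries are distinct. A pattern *contains the $k$-staircase* if

$$\lambda_1\ge k,\quad\lambda_2\ge k-1,\quad\dots,\quad\lambda_k\ge1 .$$

Throughout, $\alpha>0$, the measure $G_0\in\mathbf M(V)$ is diffuse, and $\mathrm{DP}$ is the Dirichlet process with concentration $\alpha$ and mean $G_0$. A *species sampling prior* is the law of $\sum_ip_i\delta_{\xi_i}+(1-\sum_ip_i)G_0$, where the $\xi_i$ are i.i.d. with law $G_0$ and independent of the random weights $(p_i)$.

**Theorem 1.1.**

*(i) If $P\sim_kP'$ and $\lambda$ does not contain the $k$-staircase, then $M_n^P$ and $M_n^{P'}$ have the same restriction to $V^\lambda$. In particular, $M_n^P=M_n^{P'}$ for $n<k(k+1)/2$.*

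*(ii) There is a prior $P'\sim_k\mathrm{DP}$ such that, for every $n$ and every pattern $\lambda$ containing the $k$-staircase, the restrictions of $M_n^{P'}$ and $M_n^{\mathrm{DP}}$ to $V^\lambda$ differ.*

*(iii) If $P\sim_kP'$ are species sampling priors, then $M_n^P=M_n^{P'}$ for $n<k(k+1)$. There is a species sampling prior $P'\sim_k\mathrm{DP}$ with $M_n^{P'}\ne M_n^{\mathrm{DP}}$ for $n=k(k+1)$.*

Write $\mathbb E_P[\,\cdot\mid y]$ for posterior expectation given $y\in V^n$, and $\hat G_n$ for the empirical measure of $y$. A prior is *consistent* at $G$ if, for almost every i.i.d. sequence with law $G$, the posterior converges weakly to the point mass at $G$. The domination assumptions below make the statements independent of the version of the posterior.

**Theorem 1.2.**

*(i) Let $P\sim_3P'$. For $M_n^P$-almost every tie-free $y$, the two posteriors have the same first and second moment measures. If $G$ is diffuse and $G^{\otimes n}\ll M_n^P$ for all $n$, then $P$ is consistent at $G$ if and only if $P'$ is.*

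*(ii) Let $P\sim_3\mathrm{DP}$, let the data be i.i.d. with law $G\ll G_0$, and let $g_1,\dots,g_l$ be bounded Borel functions. Almost surely, the posterior law of*

$$\sqrt n\,\bigl(X(g_i)-\hat G_n(g_i)\bigr)_{i\le l}$$

*converges weakly to the centered normal law with covariance $\operatorname{Cov}_G(g_i,g_j)$. If $V=\mathbb R$, then almost surely the posterior process $v\mapsto\sqrt n\,(X-\hat G_n)(-\infty,v]$ converges in distribution in $\ell^\infty(\mathbb R)$ to the $G$-Brownian bridge.*

*(iii) Let $f:V\to[0,1]$ be Borel. There are a prior $P'\sim_2\mathrm{DP}$ and constants $\theta_n$, with $\inf_{n\ge3}\theta_n>0$, such that for $n\ge3$ and $G_0^{\otimes n}$-almost all $y$,*

$$\mathbb E_{P'}[X\mid y]=\frac{\alpha G_0+n\hat G_n}{\alpha+n}+\frac{\theta_n}{n}\sum_{i=1}^n\bigl(f(y_i)-\hat G_n(f)\bigr)\delta_{y_i}.\tag{1.1}$$

*If $f$ is injective, $P'$ is inconsistent at every $G\ll G_0$.*

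**Remark 1.3.** Every Polish space admits an injective Borel map into $[0,1]$. Under the prior in (iii), $X(A)$ has law $\mathrm{Beta}(\alpha G_0(A),\alpha G_0(A^c))$ for every Borel set $A$. By Theorem 1.1(i), its Bayes factor against the Dirichlet process equals one for almost every tie-free sample. Yet for $V=[0,1]$ and $f(v)=v$, its estimate of the population mean is asymptotically too large by at least a fixed multiple of the population variance.

The staircase explains why the threshold lies between two and three. The first two posterior moments describe two further observations. Appended to tie-free data, these can produce the staircase $(2,1)$, but not $(3,2,1)$. Part (ii) needs an additional argument, since a limit law depends on more than two moments.

### 1.2. Examples

The simplest $k$-equivalent priors live on $k+1$ points $v_0,\dots,v_k$. Put $d=k(k+1)/2$, and for each permutation $\sigma$ of $\{0,\dots,k\}$ let

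$$x_\sigma=\frac1d\sum_{i=0}^k\sigma(i)\,\delta_{v_i}.\tag{1.2}$$

The sum $\sum_\sigma\operatorname{sgn}(\sigma)e^{x_\sigma(t)}$ is a Vandermonde determinant in the numbers $e^{t(v_i)/d}$. It vanishes whenever the function $t$ takes at most $k$ values. Hence a uniform even permutation and a uniform odd permutation define distinct $k$-equivalent priors. Each $x_\sigma$ has $k$ support points, and fewer would not do.

**Corollary 1.4 (Few atoms).** *Suppose that $P$-almost surely, $X$ either has at most $k-1$ support points, or has at most $k-2$ atoms and an arbitrary diffuse part. Then no other prior is $k$-equivalent to $P$.*

Indeed, the staircase requires $k$ distinct values, of which $k-1$ are repeated. So $M_n^P$ gives full mass to the patterns in Theorem 1.1(i), and any $k$-equivalent prior has the same sample laws.

Example (1.2) also shows that Theorem 1.2(i) needs $G$ to be diffuse, even if three is replaced by $k$. Start with the uniform prior on the simplex $\mathbf M(\{v_0,\dots,v_k\})$. Choose $\varepsilon>0$ and a small ball $B$ in the hyperplane of total mass $1-\varepsilon$, so that the sets $B+\varepsilon x_\sigma$ are disjoint and lie in the simplex. The relative density $1+\sum_\sigma\operatorname{sgn}(\sigma)\mathbf 1_{B+\varepsilon x_\sigma}$ defines a $k$-equivalent prior. It vanishes on an open set, where that prior is inconsistent.

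Next, let $K_n$ be the number of blocks that an exchangeable partition of $\mathbb N$ induces on $\{1,\dots,n\}$. By Kingman's representation, such a partition is generated by the ties in a sample from a species sampling prior, and $\mathbb E[X(A)^n]=\mathbb E[G_0(A)^{K_n}]$ [15, Proposition 10]. Two such priors are thus 2-equivalent exactly when each $K_n$ has the same law under both. Theorem 1.1(iii) gives:

**Corollary 1.5 (Block counts).** *The one-dimensional laws of $K_1,K_2,\dots$ determine the law of the partition of $\{1,\dots,5\}$. For each $\alpha$, some exchangeable partition has the same laws of all $K_n$ as the Ewens partition with parameter $\alpha$, but a different law on $\{1,\dots,6\}$.*

Failure at six can also be checked by hand. Take the weights $\frac16(4,2)$ and $\frac16(3,2,1)$ with probabilities $\frac13$ and $\frac23$. Compare them with $\frac16(2,2,2)$, $\frac16(3,3)$ and $\frac16(4,1,1)$, each with probability $\frac13$. The two values of $\mathbb E[e^{X(t)}]$ differ by

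$$\tfrac13\det\bigl(G_0(e^{(a+b)t/6})\bigr)_{a,b=0}^2=\tfrac1{18}\int\prod_{i<j}\bigl(e^{t(v_i)/6}-e^{t(v_j)/6}\bigr)^2\,G_0^{\otimes3}(dv).$$

This vanishes for two-valued $t$, and its leading term in $t$ has degree six.

### 1.3. Related work

That one-dimensional distributions determine a diffuse random measure is classical [10, Chapter 12]. Corollary 1.4 extends this to priors with atoms.

The closest earlier work concerns species sampling priors and $k=2$. Pitman [15, Problem 11] asked whether the laws of the $K_n$ determine a partition structure. He tentatively placed the first failure at $n=12$; by Corollary 1.5 it occurs at $n=6$. Björnberg, Mailler, Mörters and Ueltschi [2] prove identifiability within residual allocation models from a single Bernoulli coloring with parameter other than $1/2$. We recall from that paper an example, due to Holroyd, in which the colorings for all parameters fail to identify a general random partition. Lin [11] shows that the laws of the partial sums need not determine an exchangeable sequence. Non-uniqueness as such is therefore not new. We are not aware of earlier versions of the staircase criterion, the two sample-size thresholds, or Theorem 1.2.

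For the Dirichlet process itself, the Bernstein–von Mises theorem is due to Lo [12]. Inconsistent nonparametric priors are well known [4], and include Pitman–Yor processes [9]. The example in Theorem 1.2(iii) differs in that it matches a consistent prior exactly on every Borel set.

Several tools are borrowed. Polynomials that vanish at all points with at most $k$ distinct coordinates occur in graph coloring. Kleitman and Lovász showed that their ideal is generated by Vandermonde determinants (see [3]). Lemma 3.1(i) follows from their theorem, and our direct proof is an instance of Alon's Combinatorial Nullstellensatz [1]. Signed measures with vanishing projections are the switching components of tomography [6]. Altering a Poisson process conditionally on its number of points in a window goes back to an example of Shepp (see [8]). The central limit argument uses McLeish's product method [13].

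## 2. Background: Sample laws and the gamma process

The sample laws contain all moments of all marginals, and so determine the prior. The posterior is characterized by the identity

$$\mathbb E_P\int\Psi(X,y)\,X^{\otimes n}(dy)=\int\mathbb E_P[\Psi(X,y)\mid y]\,M_n^P(dy)\tag{2.1}$$

for bounded measurable $\Psi$.

Fix successively finer finite Borel partitions $I_1,I_2,\dots$ that generate the Borel sets of $V$. Let $I_r(v)$ be the cell of $I_r$ containing $v$, so that $I_r(v)\downarrow\{v\}$. A *rectangle* in $V^n$ is a product of cells from one $I_r$. Finite measures that agree on rectangles are equal.

We use three facts about the Dirichlet process [5; 7, Chapter 4]. Here $(a)_n=a(a+1)\cdots(a+n-1)$.

**(D1)** Let $\Gamma=\sum w\delta_v$, summed over a Poisson process on $(0,\infty)\times V$ with intensity $\alpha w^{-1}e^{-w}dw\,G_0(dv)$. Then $T=\Gamma(V)$ is $\mathrm{Gamma}(\alpha,1)$, and $\Gamma/T$ has law $\mathrm{DP}$ and is independent of $T$.

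**(D2)** The restriction of $M_n^{\mathrm{DP}}$ to tie-free points is $\pi_nG_0^{\otimes n}$, where $\pi_n=\alpha^n/(\alpha)_n$.

**(D3)** The posterior is the Dirichlet process with parameter measure $\alpha G_0+\sum_i\delta_{y_i}$. For tie-free $y$, the masses $X\{y_1\},\dots,X\{y_n\}$ and the remaining mass are $\mathrm{Dirichlet}(1,\dots,1,\alpha)$.

## 3. Moments determined by $k$ cells

This section proves the positive statements of Theorem 1.1. Let $P\sim_kP'$, and let $(A_1,\dots,A_m)$ be a partition of any size. The homogeneous polynomial

$$F(t)=\mathbb E_P\Bigl(\sum_it_iX(A_i)\Bigr)^n-\mathbb E_{P'}\Bigl(\sum_it_iX(A_i)\Bigr)^n\tag{3.1}$$

vanishes whenever $t\in\mathbb R^m$ has at most $k$ distinct coordinates, because cells with equal coefficients can be merged.

**Lemma 3.1.** *Let $F\ne0$ be a homogeneous polynomial on $\mathbb R^m$ that vanishes at all points with at most $k$ distinct coordinates.*

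*(i) The exponents of any monomial of $F$, in decreasing order, contain the $k$-staircase.*

*(ii) If $F$ is symmetric, then $\deg F\ge k(k+1)$.*

*Proof. Part (i).* Since $F\neq0$, we have $m>k$. Consider a monomial $t^a$ of degree $\deg F$, and relabel so that $a_1\ge\dots\ge a_m$. Suppose $a_j\le k-j$ for some $j\le k$. Let $F_1(t_j,\dots,t_m)$ be the coefficient of $t_1^{a_1}\cdots t_{j-1}^{a_{j-1}}$ in $F$.

If $t_j,\dots,t_m\in\{0,\dots,k-j\}$, then $F$ vanishes for all $t_1,\dots,t_{j-1}$. Hence $F_1$ vanishes on this grid. Take the forward difference of $F_1$ of order $a_i$ in each variable $t_i$, $i\ge j$, and evaluate at the origin. Only grid values enter, so the result is zero. The operation sends $\prod_{i\ge j}t_i^{a_i}$ to $\prod_{i\ge j}a_i!$ and annihilates every other monomial of the same degree. As $F_1$ is homogeneous, the coefficient of $t^a$ in $F$ is zero.

*Part (ii).* Among the points where $F\ne0$, choose one with the least number $r$ of distinct coordinates. Then $r\ge k+1$. Its coordinates fall into $r$ classes of equal values, of sizes $e_1,\dots,e_r$. Substituting a variable $s_i$ for all coordinates in class $i$ gives a polynomial $H(s_1,\dots,s_r)\ne0$.

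By minimality, $H$ vanishes on each hyperplane $s_i=s_j$, so $(\partial_i+\partial_j)H=0$ there. Symmetry of $F$ gives $\partial_iH/e_i=\partial_jH/e_j$ on the same hyperplane. Both derivatives therefore vanish on it, and $(s_i-s_j)^2$ divides $H$. This holds for every pair, so $\deg F\ge r(r-1)\ge k(k+1)$. ∎

**Proposition 3.2.** *Let $P\sim_kP'$.*

*(i) If $\lambda$ does not contain the $k$-staircase, then $M_n^P=M_n^{P'}$ on $V^\lambda$.*

*(ii) If both are species sampling priors and $n<k(k+1)$, then $M_n^P=M_n^{P'}$.*

*Proof. Part (i).* By Lemma 3.1(i) applied to (3.1), the moment $\mathbb E\prod_iX(A_i)^{a_i}$ is the same under both priors whenever the exponents are a rearrangement of $\lambda$. Let $V_r^\lambda$ be the set of $y$ for which the list of cells $(I_r(y_1),\dots,I_r(y_n))$ has pattern $\lambda$. For a rectangle $B$ and large $r$, the set $B\cap V_r^\lambda$ is a disjoint union of rectangles whose masses are such moments. Thus

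$$M_n^P(B\cap V_r^\lambda)=M_n^{P'}(B\cap V_r^\lambda).$$

The indicators of $V^\lambda_r$ converge pointwise to that of $V^\lambda$, and the claim follows by dominated convergence.

*Part (ii).* If the cells have equal $G_0$-mass, (3.1) is symmetric, and hence zero by Lemma 3.1(ii). So $\mathbb E[X(t)^n]$ agrees under the two priors for every function $t$ that is constant on the cells of such a partition. Since $G_0$ is diffuse, any bounded Borel function is an $L^1(G_0)$-limit of a uniformly bounded sequence of these functions. The bound $\mathbb E|X(t)-X(t')|\le G_0(|t-t'|)$ extends the identity to all bounded Borel $t$. Polarization gives $M_n^P=M_n^{P'}$. ∎

## 4. Perturbations of the gamma process

Of any $k+1$ atoms, two must share a cell of a given $k$-cell partition. We use this to change the joint law of $k+1$ atoms in a way that no such partition detects.

### 4.1. Construction

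Set $m=k+1$, $d=k(k+1)/2$ and $|w|=w_1+\dots+w_m$. On functions of $w\in\mathbb R^m$, define

$$D=\prod_{i<j}(\partial_i-\partial_j)=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\prod_{i=1}^m\partial_i^{\,m-\sigma(i)}.\tag{4.1}$$

Its formal adjoint is $D^*=(-1)^dD$. The operator $D$ annihilates any smooth function that depends on some pair $w_i,w_j$ only through $w_i+w_j$. It commutes with multiplication by smooth functions of $|w|$.

**Windows.** For $j\ge0$, let $r_j=2^{-j}$ and $L_j=(r_j,2r_j)$. Let $N_j$ be the number of atoms of $\Gamma$ with weight in $L_j$. The $N_j$ are independent Poisson variables, with means $\eta_j\in[\alpha e^{-2}\log2,\ \alpha\log2]$. Given $N_j$, these atoms are i.i.d. with law $\mu_j=q_j(w)\,dw\,G_0(dv)$, where $q_j\propto w^{-1}e^{-w}$ on $L_j$. Note that $q_j\ge(2er_j)^{-1}$ on $L_j$.

**Blocks.** Choose a Borel function $\kappa:V^m\to[0,1]$ and $\psi\in C_c^\infty((1,2)^m)$ with

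$$\|D\psi\|_\infty\le(2e)^{-m}.\tag{4.2}$$

Put $\psi_j(w)=r_j^{d-m}\psi(w/r_j)$, and define a signed measure on $(L_j\times V)^m$ by

$$\gamma_j(dw,dv)=D^*\psi_j(w)\,dw\;\kappa(v)\,G_0^{\otimes m}(dv).$$

It has total mass zero, and $|\gamma_j|\le\mu_j^{\otimes m}$ by (4.2). Hence $\mu_j^{\otimes m}+\gamma_j$ is a probability measure.

**The perturbed measure.** Choose integers $0\le b_j(N)\le N/m$. Generate $\Gamma'$ like $\Gamma$, with one change. In window $j$, draw $b_j(N_j)$ independent blocks of $m$ atoms from $\mu_j^{\otimes m}+\gamma_j$, and draw the other $N_j-mb_j(N_j)$ atoms independently from $\mu_j$.

**Lemma 4.1.** *Almost surely $0<\Gamma'(V)<\infty$, and the law $P'$ of $\Gamma'/\Gamma'(V)$ satisfies $P'\sim_k\mathrm{DP}$.*

*Proof.* Let $t$ be constant on the cells of $(A_1,\dots,A_k)$. For each $v\in V^m$, two of the values $t(v_l)$ coincide, so $D$ annihilates $\exp(\mathrm i\sum_lw_lt(v_l))$. Integrating by parts, this function has $\gamma_j$-integral zero. The vector of masses that a block contributes to $A_1,\dots,A_k$ therefore has the same law as under $\mu_j^{\otimes m}$.

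Given the counts, all contributions are independent and nonnegative. Summing them shows that $(\Gamma'(A_i))_{i\le k}$ and $(\Gamma(A_i))_{i\le k}$ have the same law. Now apply (D1). ∎

### 4.2. A single block

*Proof of Theorem 1.1.* Proposition 3.2 gives (i) and the first half of (iii). For the rest, take $b_0(N)=\mathbf 1\{N=m\}$ and $b_j=0$ for $j\ge1$. Let $p=\mathbb P(N_0=m)>0$, and let $R$ consist of the atoms of $\Gamma$ with weights outside $L_0$. For bounded Borel $H$ on $V^n$, integration by parts gives

$$(M_n^{P'}-M_n^{\mathrm{DP}})(H)=p\,\mathbb E\iint\psi(w)\,\frac{D\bigl[(R+\sum_iw_i\delta_{v_i})^{\otimes n}(H)\bigr]}{(R(V)+|w|)^n}\,dw\,\kappa(v)\,G_0^{\otimes m}(dv).\tag{4.3}$$

*Part (ii).* Choose disjoint Borel sets $B_1,\dots,B_m,C$ of positive $G_0$-measure, and let $\kappa$ be the indicator of $B_1\times\dots\times B_m$. Suppose $\lambda$ contains the staircase. Let $H$ be the indicator of those $y\in V^\lambda$ that consist of consecutive constant runs of lengths $\lambda_1,\lambda_2,\dots$, with the $i$th value in $B_i$ for $i\le k$ and in $C$ for $i>k$.

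For $v\in B_1\times\dots\times B_m$, almost surely no $v_i$ is an atom of $R$, and then

$$\Bigl(R+\sum_iw_i\delta_{v_i}\Bigr)^{\otimes n}(H)=S\prod_{i=1}^k\Bigl(w_i^{\lambda_i}+\sum_{u\in B_i}R\{u\}^{\lambda_i}\Bigr).$$

The factor $S$ comes from the runs in $C$ and depends only on $R$. It satisfies $0<S\le R(V)^{n-\lambda_1-\dots-\lambda_k}$, since $R$ has infinitely many atoms in $C$.

Expand the product. Every term except $w^\lambda:=\prod_{i\le k}w_i^{\lambda_i}$ omits both $w_m$ and another variable, and is annihilated by $D$. So (4.3) is a positive multiple of

$$\Lambda_\lambda(\psi)=\int\psi(w)\,D(w^\lambda)\,\mathbb E\bigl[S\,(R(V)+|w|)^{-n}\bigr]\,dw .$$

The expectation is positive and bounded on $(1,2)^m$. The polynomial $D(w^\lambda)$ is nonzero: the nonvanishing terms of (4.1) produce distinct monomials, and the term $\sigma=\mathrm{id}$ does not vanish because $\lambda_i\ge m-i$.

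Thus each $\Lambda_\lambda$ is a nonzero continuous linear functional on the Fréchet space of smooth functions supported in $[\frac54,\frac74]^m$. There are countably many patterns, so by Baire's theorem some $\psi$ lies outside all the kernels. A small multiple of it satisfies (4.2).

*Part (iii).* Take $\kappa=1$. The locations of the atoms of $\Gamma'$ are then i.i.d. and independent of the weights, so $P'$ is a species sampling prior. Let $\psi=D^*\chi$, where $\chi\in C_c^\infty((1,2)^m)$ is nonnegative, nonzero and small enough for (4.2). Let $n=2d=k(k+1)$ and $H=t^{\otimes n}$, with $t$ bounded, Borel and injective. A second integration by parts turns (4.3) into

$$p\,n!\int\prod_{i<j}\bigl(t(v_i)-t(v_j)\bigr)^2\,G_0^{\otimes m}(dv)\int\chi(w)\,\mathbb E\bigl[(R(V)+|w|)^{-n}\bigr]\,dw,$$

which is strictly positive. ∎

## 5. Posterior distributions

### 5.1. Three cells

Let $P\sim_3\mathrm{DP}$. For tie-free $y\in V^n$, put $U_j=nX\{y_j\}$. In this subsection, $\mathbb E$ and $\mathbb E^\circ$ denote posterior expectation given $y$ under $P$ and $\mathrm{DP}$ respectively. By (D3),

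$$\mathbb E^\circ\prod_jU_j^{a_j}=\rho_{|a|}\prod_ja_j!,\qquad\text{where }|a|=\sum_ja_j\text{ and }\rho_l=\frac{n^l}{(n+\alpha)_l}\le1.\tag{5.1}$$

Let $h(x)=(e^x-1)/x=\sum_{a\ge0}x^a/(a+1)!$. Call a polynomial *multi-affine* if it has degree at most one in each variable.

**Lemma 5.1.** *For $G_0^{\otimes n}$-almost every $y$, the expectations $\mathbb E$ and $\mathbb E^\circ$ agree on*

*(a) multi-affine polynomials in $h(sU_1),\dots,h(sU_n)$, for each $s\in\mathbb R$;*

*(b) multi-affine polynomials in $U_1,\dots,U_n$;*

*(c) bounded Borel functions of a single $U_j$.*

*Proof.* Let $A_1,\dots,A_n$ be disjoint and $J\subset\{1,\dots,n\}$. For $s,s'\neq0$, the product

$$\prod_{j\in J}\bigl(e^{sX(A_j)}-1\bigr)\prod_{j\notin J}\bigl(e^{s'X(A_j)}-1\bigr)$$

is a linear combination of terms $e^{X(t)}$ in which $t$ takes values in $\{0,s,s'\}$. Its prior expectation is therefore the same under $P$ and $\mathrm{DP}$. Divide by $s^{|J|}(s')^{n-|J|}$ and let $s'\to0$. The same is then true of $\prod_{j\in J}h(sX(A_j))\prod_{j\le n}X(A_j)$.

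Let $B$ be a rectangle and $r$ large. Summing over lists of distinct cells of $I_r$, we find that both priors give the same expectation to

$$\int_B\mathbf 1\{I_r(y_1),\dots,I_r(y_n)\text{ distinct}\}\prod_{j\in J}h\bigl(sX(I_r(y_j))\bigr)\,X^{\otimes n}(dy).$$

As $r\to\infty$, the integrand converges boundedly to $\mathbf 1\{y\text{ tie-free}\}\prod_{j\in J}h(sX\{y_j\})$. By Theorem 1.1(i) and (D2), both sample laws equal $\pi_nG_0^{\otimes n}$ on tie-free points. Hence (2.1) yields (a) outside one null set for all rational $s$, and by continuity for all $s$.

Statement (b) follows because $2(h(sU_j)-1)/s\to U_j$ boundedly as $s\to0$. For (c), the Taylor coefficients of $s\mapsto\mathbb E\,h(sU_j)$ give all moments of the bounded variable $U_j$. ∎

These identities suffice for a central limit theorem.

**Proposition 5.2.** *For each $n$, fix a tie-free $y\in V^n$ for which Lemma 5.1 holds.*

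*(i) Let $\tau_{nj}$ be uniformly bounded real numbers with $\sum_j\tau_{nj}=0$ and $n^{-1}\sum_j\tau_{nj}^2\to\sigma^2$. Then $n^{-1/2}\sum_j\tau_{nj}U_j$ converges in law to $N(0,\sigma^2)$.*

*(ii) There is $C=C(\alpha)$ such that $\mathbb E\bigl(\sum_{j\in J}(U_j-1)\bigr)^4\le C|J|^2$ for all $n$ and $J$.*

*Proof. Part (i).* Put $z_j=n^{-1/2}\tau_{nj}U_j$. We first show that

$$\sum_jz_j^2\to2\sigma^2\quad\text{in }L^1.\tag{5.2}$$

Let $0<|s|\le\frac14$. By (c) and (5.1), $\mathbb E\,h(sU_j)^2\le\mathbb E\,e^{U_j/2}\le2$. For $i\ne j$, (a) and (5.1) give

$$\operatorname{Cov}\bigl(h(sU_i),h(sU_j)\bigr)=\sum_{a,b\ge0}\frac{s^{a+b}(\rho_{a+b}-\rho_a\rho_b)}{(a+1)(b+1)},$$

which tends to zero by dominated convergence. So the variance of $n^{-1}\sum_j\tau_{nj}^2h(sU_j)$ tends to zero. Applying this to $s$ and $-s$, the same holds for $n^{-1}\sum_j\tau_{nj}^2\varphi_s(U_j)$, where

$$\varphi_s(u)=\frac{3\bigl(h(su)+h(-su)-2\bigr)}{s^2}=u^2+6\sum_{a\ge2}\frac{s^{2a-2}u^{2a}}{(2a+1)!}.$$

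By (c) and (5.1), $\mathbb E|\varphi_s(U_j)-U_j^2|\le2s^2$ and $\mathbb EU_j^2=2\rho_2\to2$. Letting $n\to\infty$ and then $s\to0$ proves (5.2).

Next let $\Pi_n=\prod_j(1+\mathrm iz_j)$. Since $h(u/2)-1\ge u^2/24$ for $u\ge0$, there is a constant $C$ with

$$|\Pi_n|^2=\prod_j(1+z_j^2)\le\prod_j\Bigl(1+\frac Cn\bigl(h(U_j/2)-1\bigr)\Bigr).$$

By (a), the expectation of the right side can be computed under $\mathbb E^\circ$. Its Taylor coefficients in $U_1,\dots,U_n$ are nonnegative, so (5.1) gives

$$\mathbb E|\Pi_n|^2\le\Bigl(1+\frac Cn\sum_{a\ge1}\frac{2^{-a}}{a+1}\Bigr)^n\le e^C.\tag{5.3}$$

For real $|z|\le1$ we have $e^{\mathrm iz}=(1+\mathrm iz)\exp(-z^2/2+O(|z|^3))$. Also $\mathbb E\sum_j|z_j|^3=O(n^{-1/2})$ by (c). Together with (5.2) and (5.3), this shows that

$$\exp\Bigl(\mathrm i\sum_jz_j\Bigr)-e^{-\sigma^2}\Pi_n$$

tends to zero in probability. It is bounded in $L^2$, and so tends to zero in $L^1$. The same argument applies to the Dirichlet posterior, and $\mathbb E\Pi_n=\mathbb E^\circ\Pi_n$ by (b). Hence

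$$\mathbb E\,e^{\mathrm i\sum_jz_j}-\mathbb E^\circ e^{\mathrm i\sum_jz_j}\to0 .$$

Under the Dirichlet posterior we can write $U_j=nE_j/(E_0+\dots+E_n)$, with independent standard exponentials $E_1,\dots,E_n$ and an independent $E_0\sim\mathrm{Gamma}(\alpha,1)$. As $\sum_j\tau_{nj}=0$, Lyapunov's theorem and the law of large numbers give $\mathbb E^\circ e^{\mathrm i\sum_j z_j}\to e^{-\sigma^2/2}$. Multiplying all $\tau_{nj}$ by an arbitrary real number gives convergence of the characteristic functions.

*Part (ii).* Let $p_a=\sum_{j\in J}(U_j-1)^a$, and let $e_4$ be the fourth elementary symmetric polynomial in $(U_j-1)_{j\in J}$. Newton's identity reads

$$p_1^4=24e_4+6p_1^2p_2-3p_2^2-8p_1p_3+6p_4 .$$

Using $|p_3|\le p_2^{3/2}$, $p_4\le p_2^2$ and Young's inequality, we obtain $p_1^4\le48e_4+Cp_2^2$. By (c), $\mathbb Ep_2^2\le|J|\,\mathbb Ep_4\le25|J|^2$. By (b),

$$\mathbb Ee_4=\binom{|J|}4\sum_{l=0}^4(-1)^l\binom4l\rho_l .$$

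Now $\rho_l=1-\bigl(l\alpha+\binom l2\bigr)/n+O(n^{-2})$, and a fourth difference annihilates quadratics. So $\mathbb Ee_4=O(|J|^4n^{-2})=O(|J|^2)$. ∎

### 5.2. Two cells

A sample of $n$ distinct values is informative about atoms of size roughly $1/n$. To affect every sample size, we use the construction of Sec. 4.1 in all windows at once.

**Proposition 5.3.** *Take $k=2$, $\kappa(v)=f(v_1)$ and $b_j(N)=\lfloor N/3\rfloor$ for all $j$. Let $\psi\ge0$ be nonzero, satisfy (4.2), and be supported in $\{w_3>w_2\}$. Then $P'$ satisfies (1.1), with $\inf_{n\ge3}\theta_n>0$.*

*Proof.* Here $m=d=3$, $\psi_j(w)=\psi(w/r_j)$, and

$$D=\partial_1^2(\partial_2-\partial_3)+\partial_2^2(\partial_3-\partial_1)+\partial_3^2(\partial_1-\partial_2).\tag{5.4}$$

Fix $n\ge3$ and a bounded Borel function $g$. Let $H$ be a bounded symmetric Borel function on $V^n$ that vanishes off the tie-free points. For a nonzero finite measure $\nu$, put

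$$\Phi(\nu)=\frac{\nu^{\otimes n}(H)\,\nu(g)}{\nu(V)^{n+1}}.$$

This functional is bounded and continuous in total variation. We compute $\mathbb E\Phi(\Gamma')-\mathbb E\Phi(\Gamma)$.

*Step 1: Blocks do not interact.* Let $\Gamma^{(l)}$ be perturbed only in the windows $j\le l$. Given the counts, its blocks have as joint law a finite product of factors $\mu_j^{\otimes3}+\gamma_j$. Expand this product.

Since $H$ vanishes on ties, $\nu^{\otimes n}(H)$ is multi-affine in the weights of the atoms. Each monomial in the numerator of $\Phi$ thus has at most one squared variable. Every term of (5.4) differentiates some variable twice, so applying $D$ in two different blocks annihilates the numerator. Both operators commute with the denominator. Hence all terms of the expansion with two or more factors $\gamma$ contribute zero.

In a term with a single factor $\gamma_j$, window $j$ has $N_j-3$ unperturbed atoms. Shifting the Poisson count by three gives

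$$\mathbb E\Phi(\Gamma^{(l)})-\mathbb E\Phi(\Gamma)=\sum_{j\le l}\mathbb E\Bigl[\beta_j(N_j)\int\Phi\Bigl(\Gamma+\sum_{i=1}^3w_i\delta_{v_i}\Bigr)\,d\gamma_j\Bigr],\tag{5.5}$$

where

$$\beta_j(N)=\frac{\lfloor N/3+1\rfloor\,\eta_j^3}{(N+1)(N+2)(N+3)},\qquad\frac{\eta_j^3}{3(N+3)^2}\le\beta_j(N)\le\eta_j^3 .$$

*Step 2: One block.* Write $g_i=g(v_i)$, and set

$$Q(w)=\Bigl(\Gamma+\sum_iw_i\delta_{v_i}\Bigr)^{\otimes n}(H),\qquad\ell(w)=\Gamma(g)+\sum_iw_ig_i.$$

For $\{a,b,c\}=\{1,2,3\}$ we have $\partial_a\partial_bQ=H_{ab}+w_cH_{123}$, where

$$H_{ab}=n(n-1)\int H(v_a,v_b,z)\,\Gamma^{\otimes(n-2)}(dz),$$

$$H_{123}=n(n-1)(n-2)\int H(v_1,v_2,v_3,z)\,\Gamma^{\otimes(n-3)}(dz).$$

Since $\partial_a^2(Q\ell)=2g_a\partial_aQ$, formula (5.4) yields

$$\begin{aligned}\tfrac12D(Q\ell)={}&g_1(H_{12}-H_{13})+g_2(H_{23}-H_{12})+g_3(H_{13}-H_{23})\\&+H_{123}\bigl[g_1(w_3-w_2)+g_2(w_1-w_3)+g_3(w_2-w_1)\bigr].\end{aligned}$$

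The measure $f(v_1)G_0^{\otimes3}(dv)$ is invariant under exchanging $v_2$ and $v_3$. The first line changes sign under this exchange, and so integrates to zero. Averaging the second line over the exchange, we find that the $\gamma_j$-integral in (5.5) equals

$$\int\frac{\psi_j(w)(w_3-w_2)}{(T+|w|)^{n+1}}\,dw\ \int f(v_1)(2g_1-g_2-g_3)\,H_{123}\;G_0^{\otimes3}(dv).\tag{5.6}$$

*Step 3: All windows.* Define the nonnegative random variable

$$\Theta_n=\sum_{j\ge0}\beta_j(N_j)\int\psi_j(w)(w_3-w_2)\frac{T^{n-3}}{(T+|w|)^{n+1}}\,dw .$$

Its $j$th term is at most $Cr_j^4/(T+r_j)^4$. Hence $\Theta_n\le C'(1+\log^+(1/T))$, which is integrable.

We can couple the measures so that $\Gamma^{(l)}$ agrees with $\Gamma'$ outside the windows $j>l$, and with $\Gamma$ inside them. Both $\Gamma$ and $\Gamma'$ are finite, so $\Gamma^{(l)}\to\Gamma'$ in total variation. We may therefore let $l\to\infty$ on both sides of (5.5).

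Let $Z$ be a sample of size $n-3$ from $\Gamma/T$, and put $a_n=\mathbb E[\Theta_n\mathbf 1\{Z\text{ tie-free}\}]$. The variable $\Theta_n$ depends only on the weights of $\Gamma$, and the locations are i.i.d. and independent of the weights. The restriction of $\mathbb E[\Theta_n(\Gamma/T)^{\otimes(n-3)}]$ to tie-free points is thus $a_nG_0^{\otimes(n-3)}$. By (5.5) and (5.6),

$$\begin{aligned}\mathbb E\Phi(\Gamma')-\mathbb E\Phi(\Gamma)&=a_n\,n(n-1)(n-2)\int H(y)f(y_1)\bigl(2g(y_1)-g(y_2)-g(y_3)\bigr)\,G_0^{\otimes n}(dy)\\&=2a_n\,n^2(n-2)\int H(y)\operatorname{Cov}_{\hat G_n}(f,g)\,G_0^{\otimes n}(dy).\end{aligned}$$

The second equality follows by averaging over permutations of $y$. The first and last expressions are unchanged when $H$ is symmetrized, so their equality also holds for non-symmetric $H$.

By Lemma 4.1 and Theorem 1.1(i), both sample laws equal $\pi_nG_0^{\otimes n}$ on tie-free points. Apply (2.1) and (D3), with $g$ running through the indicators of a countable generating algebra. This gives (1.1) with

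$$\theta_n=2n^2(n-2)\,a_n/\pi_n .$$

*Step 4: Lower bound.* In this step, $c$ denotes positive constants depending only on $\alpha$ and $\psi$. Choose $j$ with $1/(2n)<r_j\le1/n$. On the event $1\le T\le2$ we have $N_j\le T/r_j\le4n$, and so $\beta_j(N_j)\ge cn^{-2}$. On the same event, for $w$ in the support of $\psi_j$,

$$\frac{T^{n-3}}{(T+|w|)^{n+1}}\ge2^{-4}(1+6/n)^{-n-1}\ge c .$$

By scaling, $\int\psi_j(w)(w_3-w_2)\,dw\ge cn^{-4}$. Thus $\Theta_n\ge cn^{-6}\mathbf 1\{1\le T\le2\}$. Since $T$ is independent of $Z$ by (D1), we get $a_n\ge cn^{-6}\pi_{n-3}$. Finally,

$$\frac{\pi_{n-3}}{\pi_n}=\frac{(\alpha+n-1)(\alpha+n-2)(\alpha+n-3)}{\alpha^3}\ge cn^3,$$

and hence $\theta_n\ge c$. ∎

### 5.3. Proof of Theorem 1.2

*Part (i).* By Theorem 1.1(i), $M_n^P$ and $M_n^{P'}$ agree on tie-free points. If the first $n$ of $n+2$ observations are distinct, the pattern satisfies $\sum_i(\lambda_i-1)^+\le2$, and so does not contain $(3,2,1)$. Hence $M_{n+2}^P$ and $M_{n+2}^{P'}$ agree on the set of such points. By (2.1), the first two posterior moment measures agree for almost every tie-free $y$.

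A diffuse $G$ produces tie-free samples, so this agreement holds almost surely for all $n$. Consistency at $G$ is equivalent to the almost sure convergence $\mathbb E[(X(g)-G(g))^2\mid y]\to0$ for each $g$ in a countable convergence-determining family of bounded continuous functions. This condition involves only the first two posterior moments.

*Part (ii).* Since $G\ll G_0$, almost surely Lemma 5.1 applies to every initial segment of the data. The mass $\varepsilon_n=1-\sum_jX\{y_j\}$ has posterior mean $\alpha/(\alpha+n)$, so $\sqrt n\,\varepsilon_n\to0$ in posterior probability. For bounded $g$, set $\tau_{nj}=g(y_j)-\hat G_n(g)$. Then

$$\Bigl|\sqrt n\bigl(X(g)-\hat G_n(g)\bigr)-n^{-1/2}\sum_j\tau_{nj}U_j\Bigr|\le2\|g\|_\infty\sqrt n\,\varepsilon_n .$$

The empirical covariances of $g_1,\dots,g_l$ converge almost surely. Proposition 5.2(i), applied to all linear combinations of these functions, gives the first claim.

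If $V=\mathbb R$, label the observations in increasing order. Let $S_n\in C[0,1]$ interpolate linearly between the values $S_n(i/n)=n^{-1/2}\sum_{j\le i}(U_j-1)$. Then $S_n(1)=-\sqrt n\,\varepsilon_n$, and

$$S_n(i/n)-\frac in\,S_n(1)=n^{-1/2}\sum_j\Bigl(\mathbf 1\{j\le i\}-\frac in\Bigr)U_j .$$

By Proposition 5.2(ii) and Kolmogorov's moment criterion, the laws of $S_n$ are tight. By Proposition 5.2(i), their finite-dimensional limits are those of a standard Brownian bridge. With $F_n(v)=\hat G_n(-\infty,v]$, we have

$$\sup_v\bigl|\sqrt n\,(X(-\infty,v]-F_n(v))-S_n(F_n(v))\bigr|\le\sqrt n\,\varepsilon_n .$$

The Glivenko–Cantelli theorem now gives the second claim.

*Part (iii).* Lemma 4.1 and Proposition 5.3 provide $P'\sim_2\mathrm{DP}$ satisfying (1.1). Let $f$ be injective and $G\ll G_0$. As $G$ is diffuse, $f$ is not $G$-almost surely constant, so the signed measure $(f-G(f))\,G$ is nonzero. There is therefore a bounded continuous $g$ with $\operatorname{Cov}_G(f,g)>0$. By (1.1) and the law of large numbers, almost surely

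$$\liminf_{n\to\infty}\mathbb E_{P'}[X(g)\mid y_1,\dots,y_n]\ \ge\ G(g)+\Bigl(\inf_{n\ge3}\theta_n\Bigr)\operatorname{Cov}_G(f,g)\ >\ G(g).$$

The map $x\mapsto x(g)$ is bounded and continuous on $\mathbf M(V)$, so the posterior does not converge to the point mass at $G$. ∎
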